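# A Short Convergence Proof for Clipped Trust Region Optimization with Sequential Updates in Cooperative Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le and Ta state that $K$ iterations of their clipped sequential trust region method yield an $O\big(\bar\epsilon\sqrt{N\log A}/((1-\gamma)\sqrt K)\big)$-Nash equilibrium. We prove this rate for every finite cooperative Markov game, using one limit and one telescoping sum. The algorithm is unchanged, but its free step size is chosen differently. The expected Nash gap in fact decays as $1/K$, so the stated bound holds with constant $2$ once $K$ passes an explicit game-dependent threshold. The stronger reading, with one constant for all games and all $K$, is false. We refute it for every choice of step sizes, and show that our threshold has the optimal order for two agents.

## 1 Introduction

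Sequential trust region methods for cooperative multi-agent reinforcement learning (MARL) update one agent at a time and account for earlier updates through an importance ratio [2]. Le and Ta [1] clip this ratio at $1$ to control its variance. Their main theorem says that the output of the resulting algorithm is an $O(\varepsilon_K)$-Nash equilibrium, where throughout this paper

$$
\varepsilon_K=\frac{\bar\epsilon\sqrt{N\log A}}{(1-\gamma)\sqrt K}.
$$

Here $N$ is the number of agents, $A$ the number of actions per agent, $\gamma$ the discount factor and $\bar\epsilon$ the largest absolute advantage.

The argument in [1] treats clipping as a bias in a mirror descent analysis, and keeps that bias small with a strong penalty. We observe that the bias is harmless when the penalty is weak. Each agent then conditions its policy on its best actions, and the clipped ratio becomes the indicator of that event. Conditioning on best actions can only raise the expected advantage, so convergence follows by summing improvements. Our contributions are as follows.

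- We give a short, self-contained proof of the stated rate in every fixed game, together with a faster $O(1/K)$ bound (Theorem 2).
- We show that the bound cannot hold with a single constant for all games and all $K$, whatever the step sizes (Theorem 6). Some dependence on the game is therefore unavoidable in Theorem 2.
- We locate the invalid step in the original argument and refute its conclusion with a four-state example (Proposition 1).

Section 2 recalls the algorithm and examines the original argument. Section 3 presents the step size and the convergence result, and Section 4 the lower bound. Sections 5 and 6 contain related work and conclusions. The entire convergence proof is in Appendix A.1 and uses none of the later material.

## 2 Motivation

### 2.1 Background and Preliminaries

**Problem formulation.** A cooperative Markov game has a finite state space $\mathcal S$, $N$ agents with $A\ge2$ actions each, a transition kernel, a common reward, a discount $\gamma\in[0,1)$ and an initial distribution $\rho$. A joint policy $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$ is stationary, and the agents act independently given the state.

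**Notations.** The value, action-value and advantage functions are $V_{\boldsymbol\pi}$, $Q_{\boldsymbol\pi}$ and $A_{\boldsymbol\pi}=Q_{\boldsymbol\pi}-V_{\boldsymbol\pi}$. For a distribution $\nu$ on states, put

$$
J_\nu(\boldsymbol\pi)=\mathbb E_{s\sim\nu}V_{\boldsymbol\pi}(s),\qquad d^{\boldsymbol\pi}_\nu(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\boldsymbol\pi}(s_t=s\mid s_0\sim\nu),
$$

and $J=J_\rho$. Let $\bar\epsilon=\max_{\boldsymbol\pi,s,\boldsymbol a}|A_{\boldsymbol\pi}(s,\boldsymbol a)|$. We assume $\bar\epsilon>0$, since otherwise all policies have the same value.

**Nash gap.** Define

$$
\mathrm{Gap}^i(\boldsymbol\pi)=\max_\mu J(\mu,\boldsymbol\pi^{-i})-J(\boldsymbol\pi)\ge0,\qquad \mathrm{Gap}(\boldsymbol\pi)=\max_i\mathrm{Gap}^i(\boldsymbol\pi).
$$

Thus $\boldsymbol\pi$ is an $\varepsilon$-Nash equilibrium exactly when $\mathrm{Gap}(\boldsymbol\pi)\le\varepsilon$.

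**Algorithm 1** (Le and Ta [1]). Let $\boldsymbol\pi_0$ be uniform. For $k=0,\dots,K-1$:

1. Compute $A_{\boldsymbol\pi_k}$ and choose a step size $\beta_k>0$.
2. Draw a uniformly random order of the agents, and label them $1,\dots,N$ in that order.
3. For $m=1,\dots,N$, put $\Re^{1:m-1}=\prod_{i<m}\pi^i_{k+1}(a^i|s)/\pi^i_k(a^i|s)$, and let $\pi^m_{k+1}$ maximize over $\mu$

$$
\mathbb E_{s\sim d_\rho^{\boldsymbol\pi_k}}\Big[\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_k}\Big(\frac{\mu(a^m|s)}{\pi_k^m(a^m|s)}-1\Big)\min(\Re^{1:m-1},1)A_{\boldsymbol\pi_k}(s,\boldsymbol a)-\beta_kD_{\rm KL}\big(\mu(\cdot|s)\,\|\,\pi^m_k(\cdot|s)\big)\Big].
$$

Return $\bar{\boldsymbol\pi}=\boldsymbol\pi_k$, with $k$ uniform on $\{0,\dots,K-1\}$.

The maximizer in step 3 is

$$
\pi^m_{k+1}(a|s)\propto\pi^m_k(a|s)\,e^{g^m(s,a)/\beta_k},\qquad g^m(s,a)=\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_k}\big[\min(\Re^{1:m-1},1)A_{\boldsymbol\pi_k}(s,\boldsymbol a)\,\big|\,a^m=a\big].\tag{1}
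$$

Indeed, the bracket in step 3 equals a constant minus $\beta_k$ times the divergence of $\mu(\cdot|s)$ from this distribution. All iterates therefore have full support. States with $d_\rho^{\boldsymbol\pi_k}(s)=0$ affect neither $J$ nor the updates at the other states, and we use (1) there too.

The algorithm returns $\boldsymbol\pi_0$ with probability $1/K$. Any guarantee on $\bar{\boldsymbol\pi}$ must thus be in expectation or in probability, and we give both.

### 2.2 The obstacle in the regret argument

The proof in [1, Appendix A.1] takes

$$
\beta_k=\bar\epsilon\sqrt{2NK/\log A}\tag{2}
$$

and bounds each agent's regret at each fixed state. It then weights the $k$-th term by $d_\rho^{(\mu,\boldsymbol\pi_k^{-i})}(s)$ to conclude that, for every deviation $\mu$,

$$
\frac1K\sum_{k<K}\big[J(\mu,\boldsymbol\pi_k^{-i})-J(\boldsymbol\pi_k)\big]\le2\sqrt2\,\varepsilon_K.\tag{3}
$$

These weights vary with $k$, and the regret terms have both signs, so the step is not justified. Its conclusion can also fail.

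**Proposition 1.** *There is $c>0$ with the following property. For every large $K$ there is a game with four states, $N=2$, $A=2K$, $\gamma=1/2$ and $\bar\epsilon=4$ in which, under the step size (2) and any update orders, the left side of (3) is at least $c$ for one fixed deviation.*

In these games $\varepsilon_K=O(\sqrt{\log K/K})$. The proof is in Appendix A.3.

**Would a repaired regret bound be enough?** It would not. Inequality (3) uses the same deviation for all $k$, whereas the Nash gap lets the deviation depend on the returned iterate. We therefore work with a nonnegative quantity that bounds the gain from all deviations at once.

## 3 Method

### 3.1 Choosing the step size

The best one-step gain of agent $i$ at state $s$ is

$$
h^i_k(s)=\max_a\ \mathbb E_{\boldsymbol a\sim\boldsymbol\pi_k}\big[A_{\boldsymbol\pi_k}(s,\boldsymbol a)\mid a^i=a\big].
$$

It is nonnegative because the advantage has mean zero.

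**Definition.** The step size $\beta_k$ is *admissible* if, for every state $s$ and every order, the update (1) satisfies

$$
\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_{k+1}}A_{\boldsymbol\pi_k}(s,\boldsymbol a)\ \ge\ h^i_k(s)-\bar\epsilon/K,\tag{4}
$$

where $i$ is the first agent in the order.

Apart from $\bar\epsilon$ and $K$, which (2) also uses, this condition involves only $\boldsymbol\pi_k$ and $A_{\boldsymbol\pi_k}$. By Lemma 3 below, repeated halving always finds an admissible value in step 1.

### 3.2 Convergence Analysis

Fix a number $D$ and a state distribution $\nu$ such that

$$
d^{\boldsymbol\pi}_\rho(s)\le D\,d^{\boldsymbol\pi'}_\nu(s)\qquad\text{for all }s,\boldsymbol\pi,\boldsymbol\pi'.\tag{5}
$$

This places no restriction on the game. Since $d_\nu^{\boldsymbol\pi'}\ge(1-\gamma)\nu$, the uniform $\nu$ always allows $D=|\mathcal S|/(1-\gamma)$. If transitions do not depend on actions, $\nu=\rho$ allows $D=1$. The algorithm uses neither $D$ nor $\nu$.

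**Theorem 2.** *In every game admissible step sizes exist, and with them the output of Algorithm 1 satisfies, for every $K$,*

$$
\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\le\frac{\bar\epsilon}{1-\gamma}\min\Big\{1,\frac{2ND}{K}\Big\}.\tag{6}
$$

*Consequently:*

1. *$\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\le2\varepsilon_K$ for all $K\ge ND^2/\log A$;*
2. *$\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\le\sqrt{2D/\log A}\;\varepsilon_K$ for all $K$;*
3. *$\bar{\boldsymbol\pi}$ is an $\varepsilon_K$-Nash equilibrium with probability at least $1-2D\sqrt{N/(K\log A)}$.*

The proof rests on two lemmas.

**Lemma 3** (One-step ascent). *Every sufficiently small $\beta_k>0$ is admissible.*

This is the only place where clipping enters. Suppose the earlier agents have conditioned their policies on an event $E$. Their importance ratio is then $\mathbf 1_E/\mathbb P(E)$, and its clipped version is $\mathbf 1_E$. The two are proportional, so they give the next agent the same best actions.

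**Lemma 4** (Difference lemma, Kakade and Langford [3]). *For every initial distribution $\lambda$ and all joint policies $\boldsymbol\pi,\boldsymbol\pi'$,*

$$
J_\lambda(\boldsymbol\pi')-J_\lambda(\boldsymbol\pi)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^{\boldsymbol\pi'}_\lambda,\ \boldsymbol a\sim\boldsymbol\pi'}A_{\boldsymbol\pi}(s,\boldsymbol a).
$$

Together, the lemmas bound the first agent's gap by $D$ times the increase of $J_\nu$, up to the tolerance in (4). These increases telescope. Appendix A.1 proves both lemmas and the theorem.

### 3.3 Discussion

The analysis in [1] needs a triangle inequality for product policies, a bound on the clipping bias, a step-length bound from Pinsker's inequality, a descent inequality for the divergence, and a tuning of $\beta_k$. Lemma 3 replaces all five.

The valid part of that analysis is its regret bound at a fixed state. For completeness, Appendix A.2 gives this a direct proof, with a slightly larger constant.

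**Proposition 5.** *With the step size (2), for all $i$, $s$ and $a$,*

$$
\frac1K\sum_{k<K}\mathbb E_{\boldsymbol a\sim\boldsymbol\pi_k}\big[A_{\boldsymbol\pi_k}(s,\boldsymbol a)\mid a^i=a\big]\le3\bar\epsilon\sqrt{2N\log A/K}.
$$

The table summarizes the status of each form of the claim.

| Statement | Step sizes | Status |
|---|---|---|
| Nash gap $O(\varepsilon_K)$ in each fixed game | admissible | true (Theorem 2) |
| Nash gap $O(\varepsilon_K)$ uniformly over games with bounded $D$ | admissible | true (Theorem 2) |
| Nash gap $O(\varepsilon_K)$ uniformly over all games | any | false (Theorem 6) |
| Fixed-deviation bound (3) | (2) | false (Proposition 1) |
| Regret bound at a fixed state | (2) | true (Proposition 5) |

## 4 Worst-Case Instances

We now show that no step size rule, even one that knows the game, removes the dependence on the game from Theorem 2.

**Theorem 6.** *There is an absolute constant $C$ with the following property. For every $n\ge1$ there is a game with $N=2$, $\gamma=1/2$, $\bar\epsilon\le C$ and $A,|\mathcal S|\le Cn$ such that, for all positive step sizes and all update orders,*

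$$
\mathrm{Gap}(\boldsymbol\pi_k)\ge\tfrac14\qquad\text{for every }k<n.
$$

The game contains a chain of coordination problems, along which the algorithm advances by at most one link per iteration. Some link therefore always offers a constant gain. Additional states let a deviating agent collect this gain from the initial distribution, while the iterates themselves are blocked from doing so. The proof is in Appendix A.3.

**Failure of the uniform bound.** Take $n=K$. The output surely has gap at least $1/4$, while $\varepsilon_K=O(\sqrt{\log K/K})\to0$.

**Sharpness of Theorem 2.** These games allow $D=2|\mathcal S|=O(n)$, and for $K\ge n$ they have $\mathbb E\,\mathrm{Gap}(\bar{\boldsymbol\pi})\ge n/(4K)$. This matches (6) up to a constant factor. In the same range, a bound by a fixed multiple of $\varepsilon_K$ forces $K=\Omega(D^2/\log A)$, which matches the threshold in Theorem 2.

## 5 Related Work

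**Sequential updates.** The algorithm and the target rate come from Le and Ta [1], whose analysis follows Zhao et al. [4]. We know of no other proof of their theorem. Kuba et al. [2] use the fact that every agent can be drawn first to obtain asymptotic convergence to Nash equilibria, and we use that idea quantitatively. The limiting update in Lemma 3 is Bertsekas's agent-by-agent policy iteration [5], with ties retained, and its monotonicity is his argument. What we add is that the clipped update has this limit.

**Weak penalties.** Bhandari and Russo [6] and Khodadadian et al. [7] analyze single-agent natural policy gradient with aggressive steps by comparing it with policy iteration. Our step size follows their viewpoint.

**Convergence rates in potential games.** Telescoping a potential after a change of state distribution is the method of Leonardos et al. [8] and Ding et al. [9]. The auxiliary distribution in (5) adapts the minimax mismatch coefficient of [9], where a $1/\sqrt K$ rate is proved for a Euclidean update. Sun et al. [10] obtain a $1/K$ rate for independent natural policy gradient under a suboptimality gap condition. Etesami [11] avoids mismatch coefficients for a different algorithm, at the price of an additional term measuring how strongly actions affect transitions.

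**Lower bounds.** Anagnostides et al. [12] show that multiplicative weights, with constant or polynomially decaying learning rates, can need exponential time in two-player potential games. Both of our counterexamples use the inertia that drives their result: an action that has long been bad recovers slowly. Chains along which policy iteration advances one state at a time are also a standard device. Theorem 6 differs in covering all step sizes, which by Theorem 2 is impossible with one-state games.

## 6 Conclusion

With a weak penalty, clipped sequential updates reduce to successive conditioning on best actions. This gives a short proof of the rate of Le and Ta in every fixed game. The version that is uniform over all games is false.

Our analysis has limitations. As in [1], advantages and updates are exact. Admissibility quantifies over all orders and may require very small $\beta_k$, so it is not a practical tuning rule. The constant in Theorem 6 is very large. Finally, the games in Proposition 1 vary with $K$, and we leave open whether the particular step size (2) attains the $1/\sqrt K$ rate in each fixed game.

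## Appendix A Omitted Proofs

### A.1 Convergence rate

**Proof of Lemma 3.** There are finitely many states and orders, so fix one of each. Let $\boldsymbol a\sim\boldsymbol\pi_k(\cdot|s)$ and $X=A_{\boldsymbol\pi_k}(s,\boldsymbol a)$, and drop $s$ from the notation. Starting from the sure event $E_0$, define

$$
q_m(a)=\mathbb E[X\mid E_{m-1},\,a^m=a],\qquad G_m=\arg\max q_m,\qquad E_m=E_{m-1}\cap\{a^m\in G_m\}.
$$

These events have positive probability because $\boldsymbol\pi_k$ has full support. A maximum is at least an average, so $\mathbb E[X|E_m]=\max q_m\ge\mathbb E[X|E_{m-1}]$. Hence

$$
\mathbb E[X|E_N]\ge\mathbb E[X|E_1]=h^1_k.
$$

It remains to show that $\boldsymbol\pi_{k+1}\to\boldsymbol\pi_k(\cdot\,|E_N)$ as $\beta=\beta_k\to0$.

Write $f\simeq f'$ when $f-f'=O(e^{-c/\beta})$ for some $c>0$. We prove by induction on $m$ that

$$
\pi^m_{k+1}(a)/\pi^m_k(a)\simeq\mathbf 1\{a\in G_m\}/\pi_k^m(G_m).\tag{7}
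$$

Multiplying (7) over the earlier agents gives $\Re^{1:m-1}\simeq\mathbf 1_{E_{m-1}}/\mathbb P(E_{m-1})$, which also holds for $m=1$. Thus $\min(\Re^{1:m-1},1)\simeq\mathbf 1_{E_{m-1}}$. Since $a^m$ is independent of $E_{m-1}$, we get $g^m\simeq\mathbb P(E_{m-1})\,q_m$. An exponentially small error stays so after division by $\beta$, and therefore

$$
\exp\frac{g^m(a)-\mathbb P(E_{m-1})\max q_m}{\beta}\simeq\mathbf 1\{a\in G_m\}.
$$

Normalizing as in (1) gives (7). The product of (7) over all agents gives the required limit. $\square$

**Proof of Lemma 4.** Along any trajectory,

$$
\sum_t\gamma^t\big(r_t+\gamma V_{\boldsymbol\pi}(s_{t+1})-V_{\boldsymbol\pi}(s_t)\big)=\sum_t\gamma^tr_t-V_{\boldsymbol\pi}(s_0).
$$

Take expectations under $\boldsymbol\pi'$ with $s_0\sim\lambda$. Given $(s_t,\boldsymbol a_t)$, the $t$-th parenthesis has mean $A_{\boldsymbol\pi}(s_t,\boldsymbol a_t)$. $\square$

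**Proof of Theorem 2.** Admissible step sizes exist by Lemma 3. Let $i$ be the first agent in iteration $k$. Then

$$
\begin{aligned}
\mathrm{Gap}^i(\boldsymbol\pi_k)&\le\frac1{1-\gamma}\max_\mu\ \mathbb E_{s\sim d_\rho^{(\mu,\boldsymbol\pi_k^{-i})}}h^i_k(s)&&\text{by Lemma 4}\\
&\le\frac D{1-\gamma}\,\mathbb E_{s\sim d_\nu^{\boldsymbol\pi_{k+1}}}h^i_k(s)&&\text{by (5) and }h_k^i\ge0\\
&\le D\Big(J_\nu(\boldsymbol\pi_{k+1})-J_\nu(\boldsymbol\pi_k)+\frac{\bar\epsilon}{(1-\gamma)K}\Big)&&\text{by (4) and Lemma 4.}
\end{aligned}
$$

Given $\boldsymbol\pi_k$, the agent $i$ is uniform, so the left side has conditional mean at least $\mathrm{Gap}(\boldsymbol\pi_k)/N$. By Lemma 4, the returns of any two policies from the same initial distribution differ by at most $\bar\epsilon/(1-\gamma)$. Taking expectations and summing over $k$ therefore gives

$$
\sum_{k<K}\mathbb E\,\mathrm{Gap}(\boldsymbol\pi_k)\le\frac{2ND\bar\epsilon}{1-\gamma}.
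$$

Every gap is also at most $\bar\epsilon/(1-\gamma)$, which proves (6). Part 1 follows by substitution, part 2 from $\min\{1,x\}\le\sqrt x$, and part 3 from Markov's inequality. $\square$

### A.2 Regret at a fixed state

**Proof of Proposition 5.** Fix $i$ and $s$. Write $\beta$ for the value (2), $f_k(a)$ for the $k$-th summand, and $g$ for agent $i$'s function in (1) at iteration $k$.

Since $|g^m|\le\bar\epsilon$ for every agent, each ratio of new to old probability is at least $e^{-2\bar\epsilon/\beta}$. Hence $1-\min(\Re^{1:m-1},1)\le2(N-1)\bar\epsilon/\beta$, and so $|g-f_k|\le2(N-1)\bar\epsilon^2/\beta$.

Hoeffding's lemma states that $\log\mathbb Ee^Y\le\mathbb EY+b^2/2$ whenever $|Y|\le b$. As $f_k$ has mean zero under $\pi_k^i$,

$$
\beta\log\frac{\pi^i_{k+1}(a|s)}{\pi^i_k(a|s)}=g(a)-\beta\log\mathbb E_{\pi^i_k}e^{g/\beta}\ge f_k(a)-\frac{4N\bar\epsilon^2}{\beta}.
$$

The left sides sum to at most $\beta\log A$. Substituting (2) finishes the proof. $\square$

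### A.3 Counterexamples

Both constructions have two agents, $\gamma=1/2$, and an absorbing state $\bot$ with reward $0$.

Suppose that at some state each agent's actions are divided into two classes, and that $Q$ depends only on the classes. By (1), the actions within a class stay equally likely. In iteration $k$, an agent's log-odds of class $b$ against class $b'$ changes by $\beta_k^{-1}$ times the *drift*

$$
\sum_c\omega_c\,\big[Q_{\boldsymbol\pi_k}(b,c)-Q_{\boldsymbol\pi_k}(b',c)\big].\tag{8}
$$

Here $c$ ranges over the other agent's classes. For the first mover, $\omega_c$ is the old probability of $c$. For the second mover, it is the smaller of the old and new probabilities.

An agent whose action does not affect $Q$ does not move. Log-odds are always those of the larger label against the smaller. A bar over a label denotes its mean, and $V_k=V_{\boldsymbol\pi_k}$.

**Proof of Proposition 1.** Let $\sigma(t)=1/(1+e^{-t})$, $M=\int_0^1\sigma$ and $\kappa=\frac14\big(\int_0^1\sigma^2-M^2\big)$. Then $M<3/4$ and $0<\kappa\le1/16$. Put $A=2K$, $\beta=8\sqrt{K/\log A}$ and $\delta=\beta/K$.

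Agent 1 has one action labelled $x=1$, and its other actions have $x=0$. Agent 2's actions are split evenly between $y=0$ and $y=1$. Play starts at $o$.

| State | Reward | Next state |
|---|---|---|
| $o$ | $4y$ | $u$ |
| $u$ | $\delta y-\kappa xy$ | $w$ if $xy=1$, otherwise $\bot$ |
| $w$ | $\delta y+x(y-M-\kappa)$ | $\bot$ |

The largest absolute advantage at $o$ is $4$, and for large $K$ we have $|Q|\le2$ elsewhere. So $\bar\epsilon=4$, and $\beta$ is the step size (2).

All $o(1)$ terms below are as $K\to\infty$, uniformly in the iteration and the orders. Since $\beta\to\infty$, each $\omega_c$ is $1-o(1)$ times the old probability of $c$.

We claim that $\bar x\le1/A$ at both $u$ and $w$ at all times up to $K$. This holds at time $0$. Suppose it holds at all times $t\le k$, where $k<K$. At these times agent 2's drift at either state is $(1-o(1))\delta+O(1/A)=(1+o(1))\delta$. Hence $\bar y_t=\sigma(t/K)+o(1)$ at both states, and $V_t(u)$ and $V_t(w)$ are $o(1)$.

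Agent 1's drift at $u$ is then $\omega_1(V_t(w)/2-\kappa)<0$. At $w$, the sum of its drifts is

$$
\sum_{t\le k}\big(\sigma(t/K)-M-\kappa+o(1)\big)<0,
$$

because $\sigma$ is increasing, so the average of $\sigma(t/K)$ over $t\le k$ is at most $M$. This proves the claim at time $k+1$.

Now let agent 1 deviate to $x=1$ everywhere. Against $\pi^2_k$, the value of $u$ becomes $\frac12\sigma(k/K)\big(\sigma(k/K)-M-3\kappa\big)+o(1)$. The gain in $J$ is half of this, up to $o(1)$. Its average over $k<K$ tends to $(4\kappa-3\kappa M)/4>\kappa/4$. $\square$

**Proof of Theorem 6.** Set $B=1000$, $L=B+2$ and $A=nL^{L+2}$. Fix arbitrary step sizes and orders.

*Step 1: the chain.* Take states $s_0,\dots,s_n$ and $t_0=\bot,t_1,\dots,t_n$. At $s_j$ with $j\ge1$, each agent's actions are split evenly between two signs: $x=\pm1$ for agent 1 and $y=\pm1$ for agent 2.

| State | Reward | Next state |
|---|---|---|
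| $s_0$ | $B$ | $\bot$ |
| $s_j$, $j\ge1$ | $Bxy$ | $s_{j-1}$ if $y=1$, otherwise $t_{j-1}$ |
| $t_j$, $j\ge1$ | $0$ | $s_{j-1}$ or $t_{j-1}$ with equal probability |

Play never leaves the chain, so by (1) the states added later do not affect its updates. Put $\Delta_j=V(s_j)-V(t_j)$. Then $\Delta_0=B$, and for $j\ge1$,

$$
Q(s_j;x,y)=V(t_j)+Bxy+y\Delta_{j-1}/4,\qquad \Delta_j=B\bar x_j\bar y_j+\bar y_j\Delta_{j-1}/4.
$$

By (8), the drifts of agents 1 and 2 at $s_j$ are, respectively,

$$
2B(\omega_+-\omega_-)\qquad\text{and}\qquad2B(\omega_+-\omega_-)+(\omega_++\omega_-)\Delta_{j-1}/2.
$$

All means start at $0$. If they are all nonnegative, then so are all $\Delta_j$, and the first mover's drift is nonnegative. The second mover then has $\omega_+\ge\frac12\ge\omega_-$, so its drift is nonnegative too. Thus all means and all $\Delta_j$ are nonnegative and nondecreasing in $k$. Since $V(t_j)=\frac14\big(V(s_{j-1})+V(t_{j-1})\big)$ and rewards are at most $B$, we obtain:

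**(a)** $V_k(s_j)$ lies in $[0,2B]$ and is nondecreasing in $k$.

Both drifts at $s_j$ vanish while $\bar x_j=\bar y_j=\Delta_{j-1}=0$. By induction on $k$, we have $\bar x_j=\bar y_j=0$ at every time $k<j$.

At a time $k<n$ there is therefore a least $j\ge1$ with $\min(\bar x_j,\bar y_j)<\frac12$, and it satisfies $\Delta_{j-1}\ge B/4$. If $\bar y_j<\frac12$, agent 2 gains $(1-\bar y_j)(B\bar x_j+\Delta_{j-1}/4)\ge B/32$ by playing $+1$ at $s_j$. Otherwise agent 1 gains $B(1-\bar x_j)\bar y_j\ge B/4$ by doing so. Hence:

**(b)** At each time $k<n$, some agent can raise some $V(s_j)$, $j\ge1$, by at least $B/32$ by changing its policy at $s_j$ alone.

*Step 2: the probes.* For each triple $(i,j,\theta)\in\{1,2\}\times\{1,\dots,n\}\times\{1,\dots,L\}$, add a *probe* consisting of two states $u$ and $w$. Call agent $i$ its owner and the other agent its blocker.

At both states, one action of the owner is labelled $x=1$ and the rest $x=0$. At $u$, the blocker's actions are split evenly between $y=0$ and $y=1$.

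| State | Reward | Next state |
|---|---|---|
| $w$ | $-\theta x$ | $s_j$ if $x=1$, otherwise $\bot$ |
| $u$, when $y=0$ | $-x$ | $w$ if $x=1$, otherwise $\bot$ |
| $u$, when $y=1$ | $(1-\theta)/L-x$ | $s_j$ with probability $1/L$, otherwise $\bot$ |

Finally, let $\rho$ be uniform on two new states $o_1,o_2$ with reward $0$. At $o_i$, agent $i$'s action selects a probe that it owns, and play moves to that probe's state $u$. Since $A\ge nL$, we can give each such probe at least one action.

There are $O(n)$ states. Rewards are at most $L$ in absolute value, so $\bar\epsilon\le4L$.

*Step 3: every probe keeps a low value.* Fix a probe and put $z=V(s_j)/2-\theta$. Then

$$
Q(w;x)=xz,\qquad Q(u;x,y)=\frac{y(z+1)}L+x\Big(\frac{(1-y)V(w)}2-1\Big).\tag{9}
$$

By (a), $|z_k|\le L$ and $|z_k+1|\le L$. Let $Z_k=\sum_{t<k}z_t/\beta_t$, and let $p_k$ be the probability of $x=1$ at $w$. The blocker never moves at $w$, so $p_k$ has log-odds $Z_k-\log(A-1)$. Also $V_k(w)=p_kz_k$.

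From now on $\bar x_k$ and $\bar y_k$ refer to $u$, and $\ell_k$ is the log-odds of $\bar y_k$. We prove by induction that

$$
\bar x_k\le\frac1A,\qquad \frac{Z_k}L\le\ell_k\le\frac1L\sum_{t<k}\frac{z_t+2}{\beta_t}.\tag{10}
$$

This is true at $k=0$. Assume it at time $k$. If $Z_k\ge L\log L$, then $1-\bar y_k\le e^{-\ell_k}\le1/L$. Otherwise $p_k\le L^L/(A-1)\le1/L$. In both cases

$$
(1-\bar y_k)V_k(w)\le1.\tag{11}
$$

We make two observations about the update at $u$.

- *If the owner has not moved yet, or has lowered $\bar x$, then the blocker's drift lies in $[z_k/L,(z_k+2)/L]$.* The drift is $(\omega_0+\omega_1)(z_k+1)/L-\omega_1V_k(w)/2$, where $1-1/A\le\omega_0+\omega_1\le1$ and $\omega_1\le1/A$. It differs from $(z_k+1)/L$ by at most $(1+L/2)/A\le1/L$.

- *In either order, the owner's drift $\omega_0V_k(w)/2-(\omega_0+\omega_1)$ is negative.* This is clear if $z_k\le0$. If $z_k>0$, the blocker either has not moved yet, or has moved first and raised $\bar y$ by the first observation. So $\omega_1=\bar y_k$ and $\omega_0\le1-\bar y_k$. It follows that $\omega_0\le(1-\bar y_k)(\omega_0+\omega_1)$, and (11) makes the drift negative.

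The second observation shows that the first applies in either order. Together they give (10) at time $k+1$. By (9) and (11), $V_k(u)\le1$ for every probe and every $k$. Consequently $V_k(o_i)\le\frac12$ for $i=1,2$.

*Step 4: a profitable deviation.* Let $k<n$, and take the agent $i$ and the state $s_j$ given by (b). Use the probe $(i,j,\theta)$ with $\theta=\lceil V_k(s_j)/2\rceil+2\le L$, so that $-3<z_k\le-2$. By (a), $z_t\le-2$ for all $t\le k$. Thus (10) gives $\ell_k\le0$, that is, $\bar y_k\le\frac12$.

Let agent $i$ select this probe at $o_i$, play $x=1$ at $u$ and $w$, and make the change from (b) at $s_j$. The new value of $z$ is $z'>B/64-3>12$. By (9), the new value of $u$ is

$$
\frac{\bar y_k(z'+1)}L+\frac{(1-\bar y_k)z'}2-1>2.
$$

So the value of $o_i$ rises from at most $\frac12$ to more than $1$. Among the changed states, only $s_j$ can be reached from the other initial state, whose value therefore does not fall. The gain in $J$ exceeds $\frac14$. $\square$
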